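# ON THE INSTABILITY OF THE CORE FOR EXACT GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core of an $n$-person side payment game is known to vary continuously where it is nonempty. It is shown that this continuity deteriorates with $n$ almost as fast as Hadamard's inequality permits, even for exact games, in which every coalition constraint is attained. The least Lipschitz constant of a core selection on exact games is $(\Theta(\sqrt n))^n$ in the supremum norms. For countably many players, the core of exact games is not lower hemicontinuous and has no continuous selection.

## 1. Introduction

Let $v$ be a game on a set $N$ of $n$ players. Its core $C(v)$, when nonempty, is the optimal policy set of the program

$$P:\quad \text{Minimize } x(N)\quad\text{subject to}\quad x(S)\ge v(S),\quad S\subset N.$$

Böhm [2] proved that the optimal policy set of a linear program, when compact, depends continuously on the right-hand side, and that its lexicographic minimum is a continuous selection. He applied this to the core. This note asks how far that application can be made uniform in the number of players.

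For convex games the lexicographic minimum of the core is the vector of marginal contributions [12], whose Lipschitz constant is at most 2. A larger class consists of the exact games of Schmeidler [11], those for which every constraint of $P$ is attained in the core. When normalized, they are the coherent lower probabilities of Walley [14].

It will be shown that exactness gives almost no protection. For large $n$ there are two exact games whose cores are separated by $(c\sqrt n)^n$ times the distance between the games, with $c>0$ absolute (Theorem 2). Apart from the value of $c$, this matches the upper bound for all games with nonempty core (Theorem 1). A second construction shows that continuity fails altogether for exact games with countably many players (Theorem 3). It also gives normalized exact $n$-person games that are exponentially close and whose cores are a fixed distance apart.

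Lipschitz bounds for linear inequalities go back to Hoffman [8]; for optimal policy sets see [3]. Kumabe and Yoshida [9, Example 1.3] give a lower bound of order $n$ for core selections on assignment games, in the $\ell_1$ norms of payoffs and edge weights. Škulj [13] estimates the error made in approximating a coherent lower prevision. Games with infinitely many players are treated in [5], [11].

The closest earlier work is that of Alon and Vũ [1]. Extending Håstad [7], they construct 0–1 matrices whose inverses have entries of size $n^{(1/2+o(1))n}$. Such a matrix can be used to pin the core to a single, very sensitive point, and no novelty is claimed for instability obtained in that way. This device is unavailable for exact games. An exact game with a one-point core is additive, and the core of any game within $\delta$ of it lies within $\delta$ of that point. The examples below have large cores instead. The ill-conditioning is hidden in a linear form that no coalition, and no pair of coalitions, can isolate.

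## 2. Preliminaries

Let $N$ be finite or countable. A *game* is a bounded function $v$ on the subsets of $N$ with $v(\emptyset)=0$. A *payoff* is an absolutely summable vector $x\in R^N$. It is also regarded as the game $x(S)=\sum_{i\in S}x_i$. Write $\|v\|=\sup_S|v(S)|$ for games and $\|x\|_\infty=\sup_i|x_i|$ for payoffs. The Euclidean norm is denoted by $|\cdot|$.

**Definition 1.** The *core* $C(v)$ is the set of payoffs $x$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S$. The game is *balanced* if $C(v)\ne\emptyset$. It is *exact* if for every $S$ some $x\in C(v)$ has $x(S)=v(S)$. It is *normalized* if $v\ge0$ and $v(N)=1$.

The lower envelope of finitely many payoffs with a common total is exact, and so is a finite sum of exact games.

Let $p_1,\dots,p_d$ be finitely supported integer payoffs with total zero, not all of them zero. Put $\pi(S)=(p_1(S),\dots,p_d(S))$ and choose $\rho\ge\max_S|\pi(S)|$.

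**Definition 2.** A game $g$ is *$\pi$-homogeneous* if $g(S)=\lambda g(T)$ whenever $\pi(S)=\lambda\pi(T)$ and $\lambda\ge0$.

**Proposition 1.**

(a) *Let $w$ be a payoff such that $|w(S)-\lambda w(T)|\le\varepsilon$ whenever $\pi(S)=\lambda\pi(T)$ and $0\le\lambda\le1$. Then some $\pi$-homogeneous game $G$ satisfies $\|G-w\|\le\varepsilon$.*

(b) *Let $g$ be $\pi$-homogeneous, $\|g\|\le\gamma$ and $R=4\gamma\rho^4$. Then $g-R|\pi|$ is the lower envelope of finitely many payoffs $\sum_i\alpha_ip_i$ with $|\alpha|\le5\gamma\rho^4$. In particular it is exact.*

(c) *If $u$ is $\pi$-homogeneous and $x\in C(u)$, then $x(S)=0$ whenever $\pi(S)=0$.*

*Proof.* (a) On each ray from the origin that contains a nonzero value of $\pi$, choose the longest such value $\pi(T)$. Put $G(S)=\lambda w(T)$ if $\pi(S)=\lambda\pi(T)$ with $0<\lambda\le1$, and $G(S)=0$ if $\pi(S)=0$.

(b) For $\pi(T)\ne0$ put $\gamma_T=g(T)/|\pi(T)|$, so that $|\gamma_T|\le\gamma$. Let $x_T$ be the payoff with coefficient vector $\alpha=(\gamma_T-R)\pi(T)/|\pi(T)|$. There are finitely many of these payoffs. If $\pi(S)=0$, then $x_T(S)$ and $g(S)-R|\pi(S)|$ both vanish. Otherwise let $\theta$ be the angle between $\pi(S)$ and $\pi(T)$. Then

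$$x_T(S)-\big(g(S)-R|\pi(S)|\big)=|\pi(S)|\big(R(1-\cos\theta)+\gamma_T\cos\theta-\gamma_S\big).$$

For $\theta=0$, and in particular for $T=S$, this is zero by homogeneity. Two independent integer vectors have Gram determinant at least 1, so for these $\sin^2\theta\ge\rho^{-4}$. Hence $1-\cos\theta\ge1/(2\rho^4)$ whenever $\theta\ne0$, and the expression is nonnegative.

(c) The game $u$ vanishes on $S$, on $N\setminus S$ and on $N$. Q.E.D.

The next proposition lets coalitions multiply by a number of order $n$, at a cost of two players per variable.

**Proposition 2.** *Let $q\equiv3\pmod4$ be prime, $k=(q+1)/4$ and $n\ge2q$. There is an integer linear map $E:R^{q-1}\to R^n$ such that the first $q-1$ coordinates of $Ez$ are those of $z$, and the forms $F_S(z)=(Ez)(S)$ have these properties:*

(a) *$F_N=0$, and the image of $E$ is the solution set of a family of equations $x(S)=0$;*

(b) *every form $\sum_{i\in I}z_i+\epsilon kz_j$ with $\epsilon\in\{0,1,-1\}$ is some $F_S$;*

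(c) *the coefficients of every $F_S$ are at most $k+1$ in absolute value.*

*Proof.* Let $D$ be the complement of the incidence matrix of Paley's quadratic residue design [10]. It is a $q\times q$ matrix of zeros and ones with all line sums $2k$, and $D^TD=k(I+\mathbf 1\mathbf 1^T)$. Put

$$Ez=(x',x'',0),\qquad x'=\Big(z,-\sum_iz_i\Big),\qquad x''=-Dx'.$$

Both $x'$ and $x''$ have total zero. The image is defined by $\sum_i x'_i=0$, $x''+Dx'=0$ and the vanishing of the remaining coordinates. This gives (a).

Since $D^Tx''=-kx'$, the sum of $x''$ over the support of column $j$ of $D$ is $-kz_j$, and the sum over the complement is $kz_j$. This gives (b).

The image of a unit vector has total zero and $\ell_1$ norm $2+2k$, which gives (c). Q.E.D.

The last proposition uses the Fourier method familiar from the Littlewood–Offord problem (see Halász [6]).

**Proposition 3.** *Let $H$ be even, $H<2k$, and let $\xi_1,\dots,\xi_H$ be independent and uniform on*

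$$\Xi=\Big\{\sum_{t=0}^{\ell-1}\epsilon_tk^t \;\Big|\; \epsilon_t\in\{0,1\}\Big\}.$$

*For any nonzero reals $\beta_1,\dots,\beta_H$ and any real $\beta$, the probability that $\sum_h\beta_h\xi_h=\beta$ is at most $H^{-\ell/2}$.*

*Proof.* Let $\chi$ be the characteristic function of $\xi_1$, and let $M$ denote the limit of the average over $[-T,T]$ as $T\to\infty$. The probability equals $M[e^{-i\beta\theta}\prod_h\chi(\beta_h\theta)]$. By Hölder's inequality and the invariance of $M$ under dilation, it is at most $M[|\chi|^H]$.

This last number is the probability that the first $H/2$ variables have the same sum as the other $H/2$. No carries occur in base $k$. The probability is therefore $\big(\binom{H}{H/2}2^{-H}\big)^\ell\le H^{-\ell/2}$. Q.E.D.

## 3. Main results

The upper bound combines [2] with a standard determinant estimate.

**Theorem 1.** *Let $L_n=2n(\sqrt n/2)^n$. On balanced $n$-person games, the lexicographic minimum of the core is $L_n$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\infty$. So is the core itself, in the Hausdorff distance.*

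*Proof.* For $d\in R^n$ let $f_d(v)$ be the lexicographically least minimizer of $d\cdot x$ on $C(v)$. By the proof of [2, Theorem 2], applied to the nonnegative variables $x_i-v(\{i\})$, the function $f_d$ is continuous on the convex set of balanced games.

Its value is a vertex. It therefore equals $A^{-1}(v(S_1),\dots,v(S_n))$ for one of finitely many nonsingular 0–1 matrices $A$. By Hadamard's bound for 0–1 determinants, the entries of $A^{-1}$ are at most $n^{n/2}2^{1-n}$ in absolute value. Along any segment, $f_d$ is thus piecewise affine with slopes at most $L_n$.

The choice $d=0$ gives the first assertion. Every vertex of $C(v)$ is some $f_d(v)$, so the second follows by convexity. Q.E.D.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there are normalized exact $n$-person games $v\ne v'$ with*

$$\|x-x'\|_\infty\ge(c\sqrt n)^n\,\|v-v'\|\qquad\text{for all }x\in C(v),\ x'\in C(v').$$

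*Hence every core selection on normalized exact $n$-person games has Lipschitz constant at least $(c\sqrt n)^n$.*

*Proof.* The plan is to find a plane $L$, defined by coalition equations, and a vector $w$ far from $L$ to which Proposition 1(a) applies with a small $\varepsilon$. The two cores will lie in the images of $L$ and $w+L$ under $E$.

*The parameters.* By the prime number theorem for progressions, with its classical error term [4], there is a prime $q\equiv3\pmod4$ with $n/2-n/\log n\le q\le n/2$. Take $k$, $E$ and $F_S$ from Proposition 2. For large $n$ one has $k\ge n/9$. Let $H$ be the least even integer not below $\sqrt n$, and put

$$\ell=\lceil10n/\log_2n\rceil,\qquad K=k^\ell.$$

Let $r$ be the largest integer with $4\ell+r(\ell+H)\le q-1$. Then $r=O(\log n)$, and

$$H^{-\ell/2}\le2^{-5n/2},\qquad \ell(r-2)\ge n/2-O(n/\log n).\tag{1}$$

*The plane.* Among the $q-1$ coordinates of $z$ distinguish

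$$a_t,\ b_t\quad(0\le t<2\ell),\qquad y_{j,t},\ s_{j,h}\quad(1\le j\le r,\ 0\le t<\ell,\ 1\le h\le H).$$

Choose numbers $\xi_{j,h},\eta_{j,h}$ independently and uniformly from $\Xi$, and put $\xi_{0,h}=\eta_{0,h}=0$. The integer $\xi_{j,h}+K\xi_{j-1,h}$ has only the digits 0 and 1 in base $k$. Let $I_{j,h}\subset\{0,\dots,2\ell-1\}$ be the set of positions of its ones. Define $I'_{j,h}$ in the same way from $\eta$.

Let $L$ be the set of $z$ whose undistinguished coordinates vanish and which satisfy

$$a_{t+1}=ka_t,\qquad b_{t+1}=kb_t,\qquad y_{j,t+1}=ky_{j,t},\tag{2}$$

$$s_{j,h}+\sum_{t\in I_{j,h}}a_t+\sum_{t\in I'_{j,h}}b_t=0,\tag{3}$$

$$y_{j,0}+\sum_hs_{j,h}+ky_{j-1,\ell-1}=0.\tag{4}$$

In (4) the last term is omitted for $j=1$. By Proposition 2(b), each defining equation of $L$ has the form $F_S(z)=0$.

Write $e(\cdot)$ for the unit vector of a coordinate, with $e(s_{r+1,h})=0$, and put

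$$m_j=\sum_{t=0}^{\ell-1}k^te(y_{j,t}),\qquad g_{j,h}=m_j-e(s_{j,h})-Ke(s_{j+1,h}).$$

A point of $L$ is determined by $a_0$ and $b_0$. Substitution shows that $L$ is spanned by

$$p=\sum_{t=0}^{2\ell-1}k^te(a_t)+\sum_{j,h}\xi_{j,h}g_{j,h},\qquad p'=\sum_{t=0}^{2\ell-1}k^te(b_t)+\sum_{j,h}\eta_{j,h}g_{j,h}.$$

*The vector.* Put $w=\sum_{j=1}^r(-K)^{j-1}m_j$. For every $h$, telescoping gives

$$w=e(s_{1,h})+\sum_{j=1}^r(-K)^{j-1}g_{j,h}.\tag{5}$$

The vectors $w$ and $g_{j,h}$ and the forms $F_S$ do not depend on the random choices.

The vector $z=w+\alpha p+\beta p'$ has coordinates $a_0=\alpha$, $b_0=\beta$ and

$$y_{r,0}=(-K)^{r-1}+\alpha\sum_h\xi_{r,h}+\beta\sum_h\eta_{r,h}.$$

Since the members of $\Xi$ lie in $[0,K)$, it follows that $K^{r-1}\le(1+2HK)\|z\|_\infty$. Therefore

$$\|z\|_\infty\ge K^{r-2}/(3H)\qquad\text{for all }z\in w+L.\tag{6}$$

*The random choice.* Call a linear form $F$ *large* if its coefficients are at most $n$ in absolute value and $|F(w)|>n$. For a large $F$, equation (5) shows that for each $h$ there is a $j$ with $F(g_{j,h})\ne0$. Thus at least $H$ of the variables $\xi_{j,h}$ occur in $F(p)$ with nonzero coefficient. Condition on all but $H$ of these and apply Proposition 3. By (1), a fixed large form vanishes at $p$ with probability at most $2^{-5n/2}$. The same holds for $p'$.

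Put $\pi(S)=(F_S(p),F_S(p'))$. It is claimed that, with positive probability,

$$\pi(S)=\lambda\pi(T),\quad 0\le\lambda\le1\quad\Longrightarrow\quad|F_S(w)-\lambda F_T(w)|\le2n.\tag{7}$$

Suppose $S,T,\lambda$ violate (7). There are two cases.

If $F_T(p)=0$, then also $F_S(p)=0$, and one of $F_S,F_T$ is large. The probability that any large $F_S$ vanishes at $p$ is at most $2^n2^{-5n/2}$.

If $F_T(p)\ne0$, then $\lambda=F_S(p)/F_T(p)$ is determined by $S$, $T$ and $\xi$. The form $F_S-\lambda F_T$ is large, because $2(k+1)\le n$, and it vanishes at $p'$. Now $p'$ is independent of $\xi$. Conditioning on $\xi$ and summing over $S,T$ bounds the probability of this case by $4^n2^{-5n/2}$.

The two bounds add to less than 1. Fix a choice for which (7) holds.

*The games.* Apply Proposition 1 to the payoffs $Ep$ and $Ep'$. By (7) and part (a), there is a $\pi$-homogeneous $G$ with $\|Ew-G\|\le2n$. By part (b), for a suitable $R$ both $u=-R|\pi|$ and $u-G$ are exact. Put

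$$v=u,\qquad v'=Ew+(u-G).$$

These games are exact, vanish on $N$, and satisfy $\|v-v'\|\le2n$.

Every coalition used to define the image of $E$, or to define $L$, has $\pi(S)=0$. Part (c) therefore gives $C(v)\subset E(L)$ and $C(v')\subset E(w+L)$. By (6) the cores are disjoint, so $v\ne v'$. For $x\in C(v)$ and $x'\in C(v')$, (6) and (1) give

$$\frac{\|x-x'\|_\infty}{\|v-v'\|}\ge\frac{k^{\ell(r-2)}}{6nH}\ge\frac{(n/9)^{n/2-O(n/\log n)}}{6nH}\ge(c\sqrt n)^n.$$

Finally, add $t|S|$ to both games, with $t>0$ large enough to make them nonnegative, and divide by $tn$. This normalizes them and leaves the ratio unchanged. Q.E.D.

Theorem 2 concerns a ratio, and after normalization its two cores may be close to each other. The next construction keeps them apart.

**Theorem 3.** *Let $N$ be countably infinite. There are normalized exact games $v$, $v_J$, $v'_J$ $(J=1,2,\dots)$, a linear form $\varphi$ in finitely many coordinates, and numbers $\theta\ne\theta'$ such that*

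$$\|v_J-v\|\to0,\qquad\|v_J-v'_J\|=O(2^{-J}),$$

*while $\varphi=\theta$ on every $C(v_J)$ and $\varphi=\theta'$ on every $C(v'_J)$.*

*Hence, on normalized exact games, the core is not lower hemicontinuous at $v$, and no core selection is continuous at $v$. This holds even when payoffs are given the topology of coordinatewise convergence.*

*Proof.* *The players.* Let $H=1000$. Stage $j=1,2,\dots$ has the variables

$$y_j,\qquad s_{j,h}\quad(1\le h\le H),\qquad a_{j,I}\quad(I\subset\{1,\dots,H\}).$$

Each variable is represented by four players. For a summable vector $z$ of values, let $Ez$ pay two of these players the value of the variable and the other two its negative. The forms $F_S(z)=(Ez)(S)$ are exactly the forms with coefficients in $\{0,\pm1,\pm2\}$. The image of $E$ is defined by equations $x(S)=0$ with $|S|=2$.

Write $\tau_{j,h}=\sum_{I\ni h}a_{j,I}$. Let $L_J$ be the set of $z$ that vanish beyond stage $J$ and satisfy, for $j\le J$,

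$$s_{j,h}=\tau_{j,h}-2\tau_{j+1,h},\qquad y_j-2y_{j+1}=\sum_hs_{j,h}.\tag{8}$$

All defining equations of $L_J$ have the form $F_S(z)=0$. Put $\Delta_j=y_j-\sum_h\tau_{j,h}$. On $L_J$ one has $\Delta_j=2\Delta_{j+1}$ for $j\le J$ and $\Delta_{J+1}=0$. Hence $\Delta_1=0$ on $L_J$.

With $e(s_{0,h})=0$, define

$$g_{j,h}=e(y_j)+e(s_{j,h})-2e(s_{j-1,h}),\qquad p_{j,I}=e(a_{j,I})+\sum_{h\in I}g_{j,h}.$$

Then $p_{j,I}\in L_J$ for $j\le J$. Let $\pi_J(S)$ list the numbers $F_S(p_{j,I})$ with $j\le J$. These numbers are bounded by an absolute constant, so $|\pi_J|\le\rho_J=O(\sqrt J)$. Put

$$w_J=\sum_{j\le J}2^{-j}e(y_j),$$

and note that $\Delta_1(w_J)=1/2$.

*The main estimate.* It will be shown that

$$\pi_J(S)=\lambda\pi_J(T),\quad0\le\lambda\le1\quad\Longrightarrow\quad|F_S(w_J)-\lambda F_T(w_J)|\le4\cdot2^{-J}.\tag{9}$$

The coefficients of $F=F_S-\lambda F_T$ lie in

$$A=\{i-\lambda i'\mid i,i'\in\{0,\pm1,\pm2\}\}\subset[-4,4].$$

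This set has at most 25 elements. The symmetric set $A-A$ has at most 81, and so at most 40 positive elements.

Put $d_{j,h}=F(g_{j,h})$. For $j\le J$, the equations $F(p_{j,I})=0$ show that every subset sum of $d_{j,1},\dots,d_{j,H}$ lies in $-A$. The subset sums of $t$ nonzero reals take at least $t+1$ values. Hence, for each $j\le J$, at most 24 of the $d_{j,h}$ are nonzero.

Let $t_0=0$ and $t_j=2t_{j-1}-F(e(y_j))$, so that $t_j=-2^jF(w_j)$. The differences $\delta_{j,h}=F(e(s_{j,h}))-t_j$ satisfy

$$\delta_{0,h}=0,\qquad\delta_{j,h}=2\delta_{j-1,h}+d_{j,h}.$$

Let $j\le J$ and assume inductively that $t_i\in A$ for $i<j$. Then $\delta_{i,h}\in A-A$ for $i<j$. Since $41\cdot24<H$, there is an $h$ with $d_{i,h}=0$ for all $i$ between $\max(1,j-40)$ and $j$.

If $j\le41$, the recursion gives $\delta_{j,h}=0$. Otherwise $\delta_{j-41,h},\dots,\delta_{j-1,h}$ are 41 elements of $A-A$, each twice the preceding one. They must all vanish, and again $\delta_{j,h}=0$. In both cases $t_j=F(e(s_{j,h}))\in A$. Thus $|t_J|\le4$, which is (9).

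*The games.* By (9) and Proposition 1(a), there are $\pi_j$-homogeneous games $G_j$ with $\|G_j-Ew_j\|\le4\cdot2^{-j}$. Put $G_0=0$ and $\psi_j=G_j-G_{j-1}$. Since $\pi_{j-1}$ is part of $\pi_j$, the game $\psi_j$ is $\pi_j$-homogeneous. Moreover

$$\|\psi_j\|\le4\cdot2^{-j}+8\cdot2^{-j}+2\cdot2^{-j}=14\cdot2^{-j}=:\gamma_j.$$

Put $R_j=4\gamma_j\rho_j^4=O(j^22^{-j})$. By Proposition 1(b), the games

$$u_j=-R_j|\pi_j|,\qquad u'_j=u_j-\psi_j$$

are the lower envelopes of finite sets $X_j$, $X'_j$ of payoffs with total zero. These payoffs vanish beyond stage $j$. Each player belongs to the support of a bounded number of the $Ep_{i,I}$, so their coordinates are $O(j^22^{-j})$.

Let $\nu$ pay $\kappa i^22^{-i}$ to each player of stage $i$. Then $\nu$ is summable. If the constant $\kappa$ is large enough, $\nu$ dominates, coordinate by coordinate, the sum of the absolute values of $Ew_J,x_1,x_2,\dots$, for every $J$ and all choices $x_j\in X_j\cup X'_j$. Define

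$$v_J=\nu+\sum_{j\le J}u_j,\qquad v'_J=\nu+Ew_J+\sum_{j\le J}u'_j,\qquad v=\nu+\sum_{j=1}^\infty u_j.$$

These games are nonnegative and give $N$ the value $\nu(N)$. The games $v_J$ and $v'_J$ are exact, being finite sums of exact games. To see that $v$ is exact, fix $S$ and choose $x_j\in X_j$ with $x_j(S)=u_j(S)$. The absolutely convergent sum $\nu+\sum_jx_j$ lies in $C(v)$ and attains $v(S)$. Also

$$\|v-v_J\|\le\sum_{j>J}R_j\rho_j\to0,\qquad\|v'_J-v_J\|=\|Ew_J-G_J\|\le4\cdot2^{-J}.$$

Both $v_J-\nu$ and $v'_J-\nu-Ew_J$ are $\pi_J$-homogeneous. As in Theorem 2, Proposition 1(c) yields

$$C(v_J)\subset\nu+E(L_J),\qquad C(v'_J)\subset\nu+E(w_J+L_J).$$

Let $\varphi$ be the form $\Delta_1$, with each variable read from one of the two players who receive its value. Then $\varphi=\varphi(\nu)$ on $C(v_J)$ and $\varphi=\varphi(\nu)+1/2$ on $C(v'_J)$. Dividing all the games by $\nu(N)$ gives the required normalization.

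Any $x\in C(v)$ has $\varphi(x)\ne\theta$ or $\varphi(x)\ne\theta'$. Along one of the two sequences of games, therefore, no sequence of core points converges to $x$. Both sequences of games converge to $v$, which proves the last assertions. Q.E.D.

**Corollary.** *There is a constant $c'>0$ such that, for every sufficiently large $n$, two normalized exact $n$-person games satisfy $\|v-v'\|\le2^{-c'n}$, while $\|x-x'\|_\infty\ge c'$ for all $x\in C(v)$, $x'\in C(v')$. In particular, no modulus of continuity independent of $n$ holds for the core, or for any family of core selections, on such games.*

*Proof.* In $v_J$ and $v'_J$ the players beyond stage $J$ contribute only the same additive term. Merge them into one player. All stages have the same size, so this leaves $mJ+1$ players for a constant $m$. Take $J=\lfloor(n-1)/m\rfloor$ and add null players to reach $n$. Exactness and normalization are preserved, as are the core payoffs of the first stage. The fixed form $\varphi$ still separates the cores by $|\theta-\theta'|$. Q.E.D.

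*Remark.* By Theorems 1 and 2, no core selection, the nucleolus included, improves on the lexicographic selection of [2] in the worst case by more than a factor $2^{O(n)}$. This is so whether the domain is all balanced games or only the exact ones. The best value of $c$ is not determined here, and the constant $c'$ supplied by the proof is very small.

Admitting finitely additive payoffs does not affect Theorem 3. Before normalization, each game $\tilde v$ of the construction is nonnegative and satisfies $\tilde v(N)-\tilde v(N\setminus S)\le2\nu(S)$. Every finitely additive core element thus lies between $0$ and $2\nu$, and is countably additive.

## REFERENCES

[1] N. Alon and V. H. Vũ, *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A, 79 (1997), pp. 133–160.

[2] V. Böhm, *On the continuity of the optimal policy set for linear programs*, SIAM J. Appl. Math., 28 (1975), pp. 303–306.

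[3] J. Camacho, M. J. Cánovas, H. Gfrerer and J. Parra, *Hoffman constant of the argmin mapping in linear optimization*, arXiv:2307.01034, 2023.

[4] H. Davenport, *Multiplicative Number Theory*, 3rd ed., Springer, New York, 2000.

[5] F. Delbaen, *Convex games and extreme points*, J. Math. Anal. Appl., 45 (1974), pp. 210–233.

[6] G. Halász, *Estimates for the concentration function of combinatorial number theory and probability*, Period. Math. Hungar., 8 (1977), pp. 197–211.

[7] J. Håstad, *On the size of weights for threshold gates*, SIAM J. Discrete Math., 7 (1994), pp. 484–492.

[8] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[9] S. Kumabe and Y. Yoshida, *Lipschitz continuous allocations for optimization games*, arXiv:2405.11889, 2024.

[10] R. E. A. C. Paley, *On orthogonal matrices*, J. Math. and Phys., 12 (1933), pp. 311–320.

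[11] D. Schmeidler, *Cores of exact games, I*, J. Math. Anal. Appl., 40 (1972), pp. 214–225.

[12] L. S. Shapley, *Cores of convex games*, Internat. J. Game Theory, 1 (1971), pp. 11–26.

[13] D. Škulj, *Errors bounds for finite approximations of coherent lower previsions on finite probability spaces*, arXiv:1609.05661, 2016.

[14] P. Walley, *Statistical Reasoning with Imprecise Probabilities*, Chapman and Hall, London, 1991.
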